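\documentclass[]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\normf}[1]{\left\Vert #1\right\Vert_F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pol}{pol}

\begin{document}

\title{Non-square matrix sensing needs every variable and every rotation \\ of the Burer--Monteiro approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Kyrillidis, Caramanis and Sanghavi showed that sensing an $m\times n$ matrix of rank $r$ has a benign landscape once the matrix is written as $UV^\top$ and the factors are balanced by a regularizer. Their objective has $r(m+n)$ variables and a set of minimizers of dimension $r(r-1)/2$. We show that this cannot be improved. For $\min\{m,n\}>2r$, every smooth coercive reformulation with the robust strict saddle property has at least as many variables, at least as many flat directions, and a nonzero regularizer. At the zero matrix, it must even agree with $UV^\top$ to second order. If only a uniform strict saddle property is required and $\min\{m,n\}\ge 4r^2$, the least number of variables is $r(m+n)-r(r+1)/2$ or one more.
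\end{abstract}

\section{Introduction and Problem Formulation}
Let $\A:\R^{m\times n}\to\R^p$ be linear. To recover a rank-$r$ matrix $X^\star$ from $b\approx\A(X^\star)$, Park, Kyrillidis, Caramanis and Sanghavi \cite{park} study the problem
\begin{equation}\label{eq:bm}
\underset{U\in\R^{m\times r},\,V\in\R^{n\times r}}{\text{minimize}}\quad \norm{\A(UV^\top)-b}^2+\tfrac14\normf{U^\top U-V^\top V}^2 ,
\end{equation}
which combines the Burer--Monteiro factorization \cite{bm} with the regularizer of \cite{tu}. Under the restricted isometry property (RIP), they obtain two guarantees. Every second-order critical point lies within $O(\norm{\A(X^\star)-b}/\sqrt{\sigma_r(X^\star)})$ of a balanced factorization of $X^\star$ \cite[Corollary 2.2]{park}. Without noise, every non-optimal critical point has a Hessian eigenvalue below $-c\,\sigma_r(X^\star)$ \cite[Theorem 4.3]{park}.

Problem \eqref{eq:bm} looks wasteful in three ways. It has $r^2$ more variables than $X^\star$ has degrees of freedom. It has a regularizer, which the positive semidefinite (PSD) case \cite{bns} does without. And its minimizers form a copy of the orthogonal group $O(r)$, so for $r\ge2$ it is not locally strongly convex, although this is among the conditions of \cite{ghjy} recalled in \cite[Section 4]{park}. Could a better parametrization, or a better regularizer, give the same guarantees at a lower cost?

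\textit{Contributions:} We show that \emph{problem \eqref{eq:bm} is optimal on all three counts}, with exact constants. The competing parametrizations and regularizers are arbitrary smooth maps. The lower bounds hold for every RIP operator, including the identity. We also determine, to within one, how many variables can be saved if one gives up the error bound and keeps only a uniform strict saddle property.

\paragraph{Related work.}
Most later work keeps the factorization and sharpens its analysis.
\cite{gjz} proves a robust strict saddle property for \eqref{eq:bm};
\cite{zjsl} finds spurious local minima at RIP constant $1/2$ in the PSD case;
\cite{zhang} obtains sharp thresholds for that case, and \cite{mz,opy} for the non-square case;
\cite{ww} bounds from below the number of columns that the factorization needs for semidefinite programs.

Two lines of work are closer to ours. The first asks whether the regularizer is needed. It can be dropped as far as exact second-order points are concerned \cite{li,mz}, but Zhang \cite{zhang} shows that $UV^\top$ then has bad approximate second-order points. Theorem \ref{thm:main}(b) extends this necessity from $UV^\top$ to every smooth parametrization. The second is the theory of smooth lifts of Levin, Kileel and Boumal \cite{lkb}. They analyze several parametrizations of bounded-rank matrices, and show that every smooth one can create first-order critical points at rank-deficient matrices. We know of no earlier lower bound on the number of variables of a benign parametrization beyond the dimension count $r(m+n-r)$, and of none on the dimension of its set of minimizers.

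Our topological tools are classical. The idea that a nontrivial bundle prevents one from choosing a representative of each orbit is familiar from gauge theory \cite{singer}. We also use the standard contraction of $O(r)$ inside a Stiefel manifold, normal Pontryagin classes as in immersion theory \cite{ms}, and the Koszul-dual model of equivariant cohomology \cite{gkm}.

\subsection{Assumptions and Definitions}
Throughout, $1\le r<m\le n$, and
\[
d=r(m+n-r),\qquad k=r(r-1)/2=\dim O(r).
\]
Let $\M$ be the connected $d$-dimensional manifold of $m\times n$ matrices of rank $r$, and $\Mb$ the set of matrices of rank at most $r$. At $X=UV^\top\in\M$, the tangent space $T_X\M$ consists of the matrices $\dot UV^\top+U\dot V^\top$. For $G$ of full column rank, $\pol(G)=G(G^\top G)^{-1/2}$ is its polar factor. Smooth means $C^\infty$, the dimension of a compact set is its covering dimension, and cohomology has real coefficients.

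The RIP constant $\delta_{2r}$ is the least $\delta$ such that
\[
(1-\delta)\normf{Y}^2\le\norm{\A(Y)}^2\le(1+\delta)\normf{Y}^2\qquad\text{whenever }\operatorname{rank}(Y)\le 2r .
\]
We fix one operator $\A$ with $\delta_{2r}<1$.

\subsection{Problem Re-formulations}
In \cite{park}, the regularizer is justified by the fact that it vanishes on some factorization of each rank-$r$ matrix. We allow every objective that has this property and has bounded sublevel sets.

\begin{definition}\label{def:form}
A \emph{formulation} with $N$ variables is a pair of smooth maps $\varphi:\R^N\to\Mb$ and $g:\R^N\to[0,\infty)$ such that
\begin{itemize}
\item[(i)] $Z_X:=\{w:\varphi(w)=X,\ g(w)=0\}$ is nonempty for every $X\in\M$;
\item[(ii)] (coercivity) $\normf{\varphi(w)}+g(w)\to\infty$ as $\norm{w}\to\infty$.
\end{itemize}
\end{definition}
The pair may depend on $\A$, but not on $b$. For a ground truth $X\in\M$, the noiseless objective is
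\[
F_X(w)=\norm{\A(\varphi(w)-X)}^2+g(w),
\]
and $Z_X$ is its set of global minimizers. Put $Z=\bigcup_{X\in\M}Z_X$.

\begin{definition}\label{def:prop}
A formulation is
\begin{itemize}
\item \emph{stable} if there is $C$ such that, for all $X\in\M$ and all $w$ with $g(w)=0$,
\begin{equation}\label{eq:stable}
\dist(w,Z_X)\le C\,\normf{\varphi(w)-X}\big/\sqrt{\sigma_r(X)};
\end{equation}
\item \emph{uniformly strict saddle} if, for each compact $K\subset\M$, there is $\gamma>0$ such that $\lambda_{\min}(\nabla^2F_X(w))\le-\gamma$ whenever $X\in K$, $\nabla F_X(w)=0$ and $w\notin Z_X$;
\item \emph{robustly strict saddle} if there are $c,C>0$ such that, for all $X\in\M$ and all $w$,
\begin{equation}\label{eq:robust}
\lambda_{\min}(\nabla^2F_X(w))<-c\,\sigma_r(X)\qquad\text{or}\qquad \dist(w,Z_X)\le C\norm{\nabla F_X(w)}/\sigma_r(X).
\end{equation}
\end{itemize}
\end{definition}

Problem \eqref{eq:bm} is a formulation, since $\normf{U^\top U+V^\top V}^2=\normf{U^\top U-V^\top V}^2+4\normf{UV^\top}^2$. For small RIP constants it has all three properties. Stability is the case $b=\A(\varphi(w))$ of \cite[Corollary 2.2]{park}, where $w$ is a global minimizer. The second property is a weak form of \cite[Theorem 4.3]{park}. The third is proved in \cite{gjz}, and is the form used to bound running times.

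\section{Main Results}
The following theorem says that the error bound of \cite{park} forces their choice of variables.

\begin{theorem}\label{thm:main}
Let $m\ge 2r+1$, and let $(\varphi,g)$ be a stable formulation. Then there is a point $w_0$ with $\varphi(w_0)=0$ and $g(w_0)=0$, and the following hold for every such point.
\begin{itemize}
\item[(a)] There is a \emph{surjective} linear map $v\mapsto(U(v),V(v))$ from $\R^N$ to $\R^{m\times r}\times\R^{n\times r}$ such that
\[
\varphi(w_0+v)=U(v)V(v)^\top+O(\norm{v}^3).
\]
In particular, $N\ge r(m+n)$.
\item[(b)] The regularizer $g$ does not vanish identically on any neighborhood of $w_0$.
\item[(c)] If $Z$ is a submanifold of $\R^N$, then $\dim Z_X\ge r(r-1)/2$ for every $X\in\M$.
\end{itemize}
\end{theorem}

The robust strict saddle property implies both hypotheses.

\begin{corollary}\label{cor:main}
Let $m\ge2r+1$. Every robustly strict saddle formulation satisfies
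\[
N\ge r(m+n),\qquad g\not\equiv0,\qquad \dim Z_X\ge r(r-1)/2\quad\text{for all }X\in\M .
\]
\end{corollary}

Problem \eqref{eq:bm} attains both bounds with equality.

\begin{remark}[Constrained factors]
A common way to remove redundancy is to impose linear constraints on the factors, for example by making $U$ triangular. By part (a), a single such constraint destroys stability, whatever regularizer is used.
\end{remark}

\begin{remark}[Non-square versus PSD]
In the PSD case, $UU^\top$ has the robust strict saddle property with no regularizer \cite{gjz}. By Corollary \ref{cor:main}, no parametrization achieves this in the non-square case.
\end{remark}

\begin{remark}[Dependence on $\sigma_r$]
Part (a) gives $\dist(w_0,Z_X)\ge c\normf{X}^{1/2}$ for small $X$. Hence no stable formulation improves the factor $\sigma_r^{-1/2}$ in \eqref{eq:stable} to $o(\sigma_r^{-1/2})$ as $\sigma_r\to0$.
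\end{remark}

\section{Proof of Main Results}
We first record an infinitesimal form of stability and a family of paths in $\M$. We then rescale the formulation around $w_0$ and identify the limit.

\subsection{First-order form of stability}
Let $w\in Z_X$ and $Y\in T_X\M$. Take a curve $X(\epsilon)$ in $\M$ through $X$ with velocity $Y$, and let $w_\epsilon$ be a point of $Z_{X(\epsilon)}$ nearest to $w$. By \eqref{eq:stable}, the quotients $(w_\epsilon-w)/\epsilon$ are bounded, and any limit point $u$ satisfies
\begin{equation}\label{eq:lift}
D\varphi(w)u=Y,\qquad \norm{u}\le C\normf{Y}\big/\sqrt{\sigma_r(X)} .
\end{equation}
If $Z$ is a submanifold, then $u$ is tangent to it. Note also that $\varphi$ takes values in $\M$ near $w$, so the image of $D\varphi(w)$ lies in $T_X\M$.

\subsection{A family of paths}
Let $m\ge2r$, and let $J_1,J_2\in\R^{m\times r}$ be the first two blocks of $r$ columns of $I_m$. For $R\in O(r)$ and $\theta\in[0,\pi/2]$, define
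\[
P_{R,\theta}=\cos\theta\,J_1+\sin\theta\,J_2R,\qquad X_{R,\theta}=\begin{bmatrix}P_{R,\theta}P_{R,\theta}^\top&0\end{bmatrix}\in\M .
\]
All nonzero singular values of $X_{R,\theta}$ equal $1$. Whatever $R$ is, the path starts at $X_1:=[J_1J_1^\top\ \ 0]$ and ends at $X_2:=[J_2J_2^\top\ \ 0]$. Factors that follow these paths must nevertheless remember $R$.

\begin{lemma}\label{lem:paths}
The map $\psi(U,V)=\pol(J_2^\top U)\in O(r)$ is defined and continuous where $\normf{UV^\top-X_2}<1$. Suppose that $(U_{R,\theta},V_{R,\theta})$ is continuous in $(R,\theta)$, that $U_{R,0}$ does not depend on $R$, and that $\|U_{R,\theta}V_{R,\theta}^\top-X_{R,\theta}\|_F<1$ throughout. Then the map
\[
O(r)\to O(r),\qquad R\mapsto\psi(U_{R,\pi/2},V_{R,\pi/2}),
\]
is onto. If it factors continuously through a space $\mathcal Y$, then $H^k(\mathcal Y)\ne0$.
\end{lemma}
\begin{proof}
Write $P=P_{R,\theta}$, and let $\tilde P$ be $P$ padded with zeros to $n$ rows. Then $P^\top X_{R,\theta}\tilde P=I$. If $\normf{UV^\top-X_{R,\theta}}<1$, it follows that $(P^\top U)(V^\top\tilde P)$ is invertible, and so is $P^\top U$. This proves the first claim. It also shows that $\pol(RP_{R,\theta}^\top U_{R,\theta})$ is a homotopy from the translation $R\mapsto R\pol(J_1^\top U_{R,0})$ to the map in question. A map homotopic to a homeomorphism of the closed orientable $k$-manifold $O(r)$ is onto, and is an isomorphism on $H^k(O(r))\neq0$.
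\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix $X\in\M$ and choose points of $Z_{tX}$ with $t\to0$. By coercivity they have a limit point $w_0$, and $\varphi(w_0)=0$, $g(w_0)=0$. Let $w_0$ now be any point with these two properties.

\paragraph{The linear term vanishes.}
Let $X\in\M$. By \eqref{eq:stable}, for each $t>0$ there is
\begin{equation}\label{eq:vt}
w_t=w_0+tv_t\in Z_{t^2X},\qquad \norm{v_t}\le C\normf{X}\big/\sqrt{\sigma_r(X)} .
\end{equation}
The image of $D\varphi(w_t)$ lies in $T_{t^2X}\M=T_X\M$. Letting $t\to0$, the image of $D\varphi(w_0)$ lies in $T_X\M$ for every $X\in\M$. These spaces have zero intersection. Indeed, given $Y\ne0$, choose vectors with $\xi^\top Y\eta\ne0$, and $X\in\M$ with $\xi^\top X=0$ and $X\eta=0$; then $Y\notin T_X\M$. Thus $D\varphi(w_0)=0$.

\paragraph{The quadratic term.}
We can now write $\varphi(w_0+v)=q(v)+O(\norm v^3)$, with $q$ homogeneous quadratic. Uniformly for bounded $v$, as $t\to0$,
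\begin{equation}\label{eq:limit}
t^{-2}\varphi(w_0+tv)\to q(v),\qquad t^{-1}D\varphi(w_0+tv)\to Dq(v).
\end{equation}
So $q$ takes values in $\Mb$, and a limit point $v$ of the vectors $v_t$ in \eqref{eq:vt} has $q(v)=X$. For $Y\in T_X\M$, \eqref{eq:lift} gives $u_t$ with $t^{-1}D\varphi(w_t)(tu_t)=Y$ and $tu_t$ bounded. Passing to a further subsequence shows that $Y$ is in the image of $Dq(v)$. Part (a) therefore follows from the next lemma, which is proved in Section \ref{sec:quad}.

\begin{lemma}\label{lem:quad}
Let $m\ge2r+1$, and let $q:\R^N\to\Mb$ be homogeneous quadratic. Suppose that for each $X\in\M$ there is $v$ such that $q(v)=X$ and $Dq(v)$ maps onto $T_X\M$. Then $q(v)=U(v)V(v)^\top$ for a surjective linear map $(U,V):\R^N\to\R^{m\times r}\times\R^{n\times r}$.
\end{lemma}

\paragraph{The regularizer.}
Suppose $g=0$ near $w_0$. Given $\lambda>0$, choose $v$ with $U(v)=\lambda J_1$ and $V(v)=0$. Then $\varphi(w_0+tv)=O(t^3)$. For small $t$, \eqref{eq:stable} gives $w_0+tv_t'\in Z_{t^2X_2}$ with $\norm{v_t'-v}\le C\sqrt r+o(1)$. A limit point $v'$ satisfies $U(v')V(v')^\top=X_2$, and hence $J_1^\top U(v')=0$. Therefore
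\[
J_1^\top U(v-v')=\lambda I,\qquad \norm{v-v'}\le C\sqrt r .
\]
This is impossible for large $\lambda$, which proves (b).

\paragraph{The flat directions.}
Suppose $Z$ is a submanifold; its components may have different dimensions. By \eqref{eq:lift}, $\varphi|_Z:Z\to\M$ is a submersion, and the minimum-norm right inverse of its derivative has norm at most $C/\sqrt{\sigma_r(X)}$. By coercivity, $\varphi|_Z$ is proper. Integrating the right inverse therefore lifts every smooth path in $\M$ to $Z$, with smooth dependence on parameters. In particular, all the sets $Z_X$ are diffeomorphic manifolds, and it suffices to treat one of them.

By \eqref{eq:vt}, some point of $Z_{t^2X_1}$ lies within $C\sqrt r\,t$ of $w_0$. Starting from it, lift the paths $\theta\mapsto t^2X_{R,\theta}$, and write the lifts as $w_0+tv_{R,\theta}$. The paths have speed $t^2\sqrt{2r}$, so the lifts have speed at most $C\sqrt{2r}\,t$. Hence $\norm{v_{R,\theta}}<4C\sqrt r$. By \eqref{eq:limit}, we may fix $t$ so small that
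\[
\normf{U(v)V(v)^\top-t^{-2}\varphi(w_0+tv)}<1\qquad\text{for }\norm v<4C\sqrt r .
\]
Lemma \ref{lem:paths} then applies to $(U(v_{R,\theta}),V(v_{R,\theta}))$. Its map factors through the manifold
\[
\mathcal Y=\{v:\ w_0+tv\in Z_{t^2X_2},\ \norm v<4C\sqrt r\}.
\]
Thus $H^k(\mathcal Y)\ne0$, and $\dim Z_{t^2X_2}\ge k$. This proves (c). \qed

\subsubsection{Proof of Lemma \ref{lem:quad}}\label{sec:quad}
Partition $m\times n$ matrices after the first $r$ rows and columns. Choose $v_1$ as in the hypothesis for $X=X_1$, and write
\[
Dq(v_1)u=\begin{bmatrix}*&V_2(u)^\top\\U_2(u)&0\end{bmatrix},\qquad q(u)=\begin{bmatrix}q_{11}(u)&q_{12}(u)\\q_{21}(u)&q_{22}(u)\end{bmatrix}.
\]
Since $Dq(v_1)$ maps onto $T_{X_1}\M$, the entries of $U_2$ and $V_2$ are linearly independent linear forms. The matrix $q(v_1+\epsilon u)=X_1+\epsilon Dq(v_1)u+\epsilon^2q(u)$ has rank at most $r$, so for small $\epsilon$ the Schur complement of its leading block vanishes. The coefficient of $\epsilon^2$ gives
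\[
q_{22}(u)=U_2(u)V_2(u)^\top .
\]
On a dense open set of $u$, both $U_2$ and $V_2$ have rank $r$, so $q$ and its block $q_{22}$ both have rank $r$. There, a rank factorization of $q$ can be normalized to have lower blocks $U_2$ and $V_2$:
\begin{equation}\label{eq:fact}
q=\begin{bmatrix}U_1\\U_2\end{bmatrix}\begin{bmatrix}V_1\\V_2\end{bmatrix}^\top .
\end{equation}
Applying Cramer's rule to $q_{21}=U_2V_1^\top$ shows that $\Delta V_1$ is polynomial in $u$ for every $r\times r$ minor $\Delta$ of $U_2$. Since $m-r\ge r+1$, there are at least two such minors. They are irreducible and not proportional, hence coprime. So $V_1$ is polynomial. It is homogeneous of degree one, so it is linear. The same holds for $U_1$. By continuity, \eqref{eq:fact} gives $q(u)=U(u)V(u)^\top$ for all $u$, with $U$ and $V$ linear.

For surjectivity, suppose that $\ip{G}{U(u)}+\ip{H}{V(u)}=0$ for all $u$. Since $m,n\ge2r$, there is $X\in\M$ with $G^\top X=0$ and $XH=0$. Choose $v$ as in the hypothesis for this $X$, and put $\bar U=U(v)$, $\bar V=V(v)$. These have rank $r$, and $G^\top\bar U=0$, $\bar V^\top H=0$. There is $u$ with
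\[
U(u)\bar V^\top+\bar UV(u)^\top=Dq(v)u=G\bar V^\top+\bar UH^\top .
\]
Multiplying by $G^\top$ on the left gives $G^\top U(u)=G^\top G$. Multiplying by $H$ on the right gives $V(u)^\top H=H^\top H$. Taking traces, $\normf G^2+\normf H^2=0$. \qed

\subsection{Proof of Corollary \ref{cor:main}}
We first check stability. Let $g(w)=0$, put $\sigma=\sigma_r(X)$, and let $w'$ minimize $F_X(\cdot)+\frac{c\sigma}2\norm{\cdot-w}^2$. Then
\[
\nabla^2F_X(w')\succeq-c\sigma I,\qquad \norm{\nabla F_X(w')}=c\sigma\norm{w'-w},\qquad \tfrac{c\sigma}2\norm{w'-w}^2\le F_X(w)\le2\normf{\varphi(w)-X}^2 .
\]
The second alternative of \eqref{eq:robust} holds at $w'$, so $\dist(w,Z_X)\le(1+cC)\norm{w'-w}$. This gives \eqref{eq:stable}.

Next, let $w$ be close to a point of $Z$, and take $X=\varphi(w)\in\M$. Then $\nabla F_X(w)=\nabla g(w)$. By continuity, $\nabla^2F_X(w)$ is close to a PSD matrix, so \eqref{eq:robust} gives $\dist(w,Z)=O(\norm{\nabla g(w)})$. Since $g$ and $\nabla g$ vanish on $Z$, we get $g(w)=O(\norm{\nabla g(w)}^2)$. A smooth nonnegative function that satisfies this Polyak--\L{}ojasiewicz inequality near a zero has a smooth submanifold as its zero set there \cite[Theorem 2.16]{rb}. Thus $Z$ is a submanifold, and Theorem \ref{thm:main} applies. \qed

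\section{What If Strict Saddles Are Enough?}
One might be willing to give up the error bound and ask only for the uniform strict saddle property. We show that this saves some variables, but that for formulations of comparable size it saves no flat directions. The lower bounds need even less than that property.

\begin{definition}
A formulation has a \emph{gap} if, for each compact $K\subset\M$, there is $\epsilon>0$ such that no $F_X$ with $X\in K$ has a critical value in $(0,\epsilon]$.
\end{definition}

If there is no gap, coercivity provides $X_i\to X\in\M$ and points $w_i$ with
\begin{equation}\label{eq:nogap}
\nabla F_{X_i}(w_i)=0,\qquad w_i\notin Z_{X_i},\qquad w_i\to w\in Z_X .
\end{equation}
Since $\nabla^2F_X(w)\succeq0$, it follows that \emph{every uniformly strict saddle formulation has a gap}.

The regularizer in \eqref{eq:bm} keeps exactly one factorization for each rotation. Our first result says that every regularizer with a gap keeps at least one.

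\begin{theorem}\label{thm:reg}
Let $m\ge2r$, and consider a formulation with a gap in which $\varphi(U,V)=UV^\top$ and $g$ is arbitrary. Let $X=U^\star V^{\star\top}\in\M$. For every $R\in O(r)$, there is an invertible $G$ with $\pol(G)=R$ and $(U^\star G,V^\star G^{-\top})\in Z_X$. Moreover, $\dim Z_X\ge k$.
\end{theorem}

\begin{theorem}\label{thm:gen}
Consider any formulation with a gap. Then $N\ge d+\dim Z_X$ for all $X\in\M$. If $m\ge3r^2+2(N-d)$, then $\dim Z_X\ge k$ for all $X\in\M$. Consequently, if $m\ge4r^2$,
\[
N\ge d+k=r(m+n)-r(r+1)/2 .
\]
\end{theorem}

\begin{theorem}\label{thm:con}
There is a formulation with $N=d+k+1$ that is uniformly strict saddle for every $\A$ with $\delta_{2r}<1/2$.
\end{theorem}

In particular, forcing local strong convexity creates the spurious minima that \cite{park} rules out.

\begin{corollary}
Let $r\ge2$. Suppose that either $\varphi(U,V)=UV^\top$ and $m\ge2r$, or $m\ge3r^2+2(N-d)$. If $\nabla^2F_X\succ0$ on $Z_X$ for all $X\in\M$, then $F_X$ has a strict non-global local minimum for every $X$ in a nonempty open subset of $\M$.
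\end{corollary}
\begin{proof}
Each $Z_X$ is finite, so by Theorem \ref{thm:reg} or \ref{thm:gen} there is no gap. In \eqref{eq:nogap}, $\nabla^2F_{X_i}(w_i)\succ0$ for large $i$. This local minimum has positive value, and it persists for nearby ground truths by the implicit function theorem.
\end{proof}

We leave open the difference of one between Theorems \ref{thm:gen} and \ref{thm:con}. We also do not know whether curvature $-c\,\sigma_r(X)$ at exact critical points, without stability, already forces $N\ge r(m+n)$.

\subsection{Consequences of a gap}
The proofs of Theorems \ref{thm:reg} and \ref{thm:gen} use only that $\norm{\A(Y)}\ge\mu\normf Y$ on matrices of rank at most $2r$, for some $\mu>0$. This condition and the gap are preserved by changes of basis in $\R^m$ and $\R^n$. We may therefore assume that the given ground truth is $X_2$, and in Theorem \ref{thm:reg} that $U^\star=J_2$.

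\begin{lemma}\label{lem:bundle}
Suppose that the formulation has a gap.
\begin{itemize}
\item[(a)] For $w\in Z_X$, the image of $D\varphi(w)$ is $T_X\M$.
\item[(b)] Let $B$ be a closed connected manifold and $X:B\to\M$ a smooth map. For all small $\epsilon>0$,
\[
E=\{(S,w)\in B\times\R^N:F_{X(S)}(w)\le\epsilon\}
\]
is a fiber bundle over $B$. For every $S$, its fiber has no cohomology in degrees above $\dim Z_{X(S)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose the image $L$ is a proper subspace of $T_X\M$, and let $\Pi_L$ be the orthogonal projection onto it. Consider the map $\M\to L$ given by $X'\mapsto\Pi_L\A^*\A(X'-X)$. Its derivative at $X$ is positive definite on $L$, because tangent vectors have rank at most $2r$. Its zero set near $X$ is therefore a manifold of positive dimension. For $X'\ne X$ in this set, $w$ is a critical point of $F_{X'}$, since $\nabla g(w)=0$. The value $F_{X'}(w)$ is positive and tends to $0$ as $X'\to X$. This contradicts the gap.

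(b) For small $\epsilon$, the gradient in $w$ is nonzero where $0<F_{X(S)}(w)\le\epsilon$. So $E$ is a compact manifold with boundary, and both $E$ and $\partial E$ submerse onto $B$. By Ehresmann's theorem, $E$ is a fiber bundle. Gradient flow deformation retracts the fiber $\{F_{X(S)}\le\epsilon\}$ onto each smaller positive sublevel set. These sets intersect in $Z_{X(S)}$. By continuity of \v{C}ech cohomology, the fiber has the \v{C}ech cohomology of $Z_{X(S)}$, which vanishes above its dimension.
\end{proof}

Below, $B$ is a Grassmannian of $r$-planes $S\subset\R^m$, and $X(S)=[\Pi_S\ \ 0]$.

\subsection{Proof of Theorem \ref{thm:reg}}
Let $B$ be the unoriented Grassmannian. The column spaces of $P_{R,\theta}$ define a homotopy $O(r)\times[0,\pi/2]\to B$ that is constant at $\theta=0$. Lift it to $E$, starting from a single point of $Z_{X_1}$. For small $\epsilon$, all points of $E$ satisfy $\normf{UV^\top-X(S)}<1$, so Lemma \ref{lem:paths} applies with $\mathcal Y=\{F_{X_2}\le\epsilon\}$.

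It follows that $\psi$ maps $\mathcal Y$ onto $O(r)$. Letting $\epsilon\to0$ and using compactness, $\psi$ maps $Z_{X_2}$ onto $O(r)$. This is the first claim, because $\psi(U^\star G,V^\star G^{-\top})=\pol(G)$. Also $H^k(\mathcal Y)\ne0$, so $\dim Z_{X_2}\ge k$ by Lemma \ref{lem:bundle}(b). \qed

\subsection{Proof of Theorem \ref{thm:gen}}
Put $e=N-d$. By Lemma \ref{lem:bundle}(a), $Z_X$ lies in a manifold of dimension $e$, which gives the first claim. If $m\ge4r^2$ and $e<k$, then $m\ge 3r^2+2e$, so the last claim follows from the first two. It remains to prove the second, and we may assume $r\ge2$.

A general $\varphi$ has no factors to follow along paths, so we use characteristic classes instead. Let $\nu=\lfloor r/2\rfloor$. The ring $H^*(BSO(r))=\R[y_1,\dots,y_\nu]$ has the Pontryagin classes $y_i=p_i$ as generators, except that for even $r$ the last generator is the Euler class, with $y_\nu^2=p_\nu$ \cite{ms}. In both cases, $\sum_i(\deg y_i-1)=k$.

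\begin{lemma}\label{lem:alg}
Let $\mathcal P\to E$ be a principal $SO(r)$-bundle over a nonempty compact manifold, possibly with boundary. Suppose that some homogeneous elements of $\R[y_1,\dots,y_\nu]$, of positive degrees at most $D$, vanish in $H^*(E)$ and have no common zero in $\mathbb C^\nu\setminus\{0\}$. Then $H^i(\mathcal P)\ne0$ for some $i$ with $k\le i<k+D$.
\end{lemma}

The lemma is proved in Section \ref{sec:alg}. Let $B$ be the oriented Grassmannian, let $E$ be as in Lemma \ref{lem:bundle}, and let $\mathcal S$ be the tautological bundle pulled back to $E$. We take $\mathcal P$ to be the oriented orthonormal frame bundle of $\mathcal S$.

\paragraph{Classes that vanish on $E$.}
Let $\mathcal T$ be the vector bundle on $E$ with fiber $T_{X(S)}\M$. This fiber is the sum of $S\otimes\R^n$ and $\R^m\otimes S$, which meet in $S\otimes S$. Hence
\[
\mathcal T\oplus(\mathcal S\otimes\mathcal S)\cong\mathcal S^{\oplus(m+n)}.
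\]
Compose $D\varphi(w)$ with the orthogonal projection onto $T_{X(S)}\M$. By Lemma \ref{lem:bundle}(a) and compactness, this map is onto throughout $E$ when $\epsilon$ is small. Its kernel $\mathcal K$ has rank $e$, and $\mathcal T\oplus\mathcal K$ is trivial.

Let $p(z)=\sum_jp_jz^j$, and let $\tau(z)$ be the corresponding universal Pontryagin polynomial of $\mathcal S\otimes\mathcal S$. Define $a_j\in\R[y_1,\dots,y_\nu]$, of degree $4j$, by
\[
\sum_{j\ge0}a_jz^j=\tau(z)\,p(z)^{-(m+n)} .
\]
By the Whitney formula, $a_j$ maps to $p_j(\mathcal K)$. So $a_j$ vanishes in $H^*(E)$ for $j>\ell:=\lfloor e/2\rfloor$.

\paragraph{Their common zeros.}
Put $J=\ell+k+\nu$, and suppose that $a_{\ell+1},\dots,a_J$ vanish at $y\in\mathbb C^\nu$. Evaluate all coefficients at $y$, write $p(z)=\prod_i(1+t_i^2z)$, and let $h=\deg p$. Let $\omega_1,\dots,\omega_r$ list the numbers $\pm t_i$, together with $0$ if $r$ is odd. By the splitting principle, $2\deg\tau$ is the number of ordered pairs $(i,j)$ with $\omega_i+\omega_j\ne0$. This number is at most $r^2-r$, and at most $r^2-(r-2h)^2$. Thus
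\[
\deg\tau\le k,\qquad \deg\tau\le2rh .
\]
Let $\kappa(z)=\sum_{j\le\ell}a_jz^j$. Then $\tau p^{-(m+n)}=\kappa+O(z^{J+1})$, and logarithmic differentiation gives
\[
\tau'p\kappa-(m+n)\tau p'\kappa-\tau p\kappa'=O(z^J).
\]
The left side is a polynomial of degree at most $k+\nu+\ell-1<J$, so it is zero. Hence $\tau=\kappa p^{m+n}$, and $(m+n)h\le2rh$. This forces $h=0$, and so $y=0$.

\paragraph{Conclusion.}
Since $4J\le2e+2r^2$, Lemma \ref{lem:alg} gives $H^i(\mathcal P)\ne0$ for some $i$ with
\[
k\le i<k+2e+2r^2\le m-r .
\]
Now $\mathcal P$ is also the pullback of $E$ to the Stiefel manifold of $r$-frames in $\R^m$, which is $(m-r-1)$-connected. By the Serre spectral sequence, $H^i(\mathcal P)$ injects into the cohomology of the fiber of $E$ for $i<m-r$. Lemma \ref{lem:bundle}(b) gives $\dim Z_{X_2}\ge i\ge k$. \qed

\subsubsection{Proof of Lemma \ref{lem:alg}}\label{sec:alg}
Let $c_i$ be closed forms on $E$ representing the classes $y_i$. By Chevalley's theorem \cite[Chapter IX]{ghv}, $H^*(\mathcal P)$ is the cohomology of
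\[
\mathcal C=\Omega^*(E)\otimes\Lambda(x_1,\dots,x_\nu),\qquad \deg x_i=\deg y_i-1,\qquad \mathrm dx_i=c_i .
\]
The odd derivations $\partial_i=\partial/\partial x_i$ anticommute with $\mathrm d$ and with each other. So for $0\le j\le\nu$, the derivation $\mathrm d_j=\mathrm d-\sum_{i\le j}y_i\partial_i$ is a differential on $\mathcal C[y_1,\dots,y_j]$, graded by total degree.

Suppose that $H^i(\mathcal C)=0$ for $k\le i<k+D$. Let $T\subset\mathcal C$ be spanned by the elements of degree below $k-1$ and the closed elements of degree $k-1$. Define $T'$ in the same way with $k-1+D$ in place of $k-1$. Both are preserved by $\mathrm d$ and the $\partial_i$, and $T\subset T'$ is an isomorphism on $\mathrm d$-cohomology. Filtering by polynomial degree, which gives a finite filtration in each total degree, we obtain isomorphisms
\begin{equation}\label{eq:qis}
\mathcal H_j:=H(T[y_1,\dots,y_j],\mathrm d_j)\ \xrightarrow{\ \cong\ }\ H(T'[y_1,\dots,y_j],\mathrm d_j).
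\end{equation}

We claim that $y_j$ acts nilpotently on $\mathcal H_j$. Let $a$ be one of the given elements, and put $\bar y=(y_1,\dots,y_j,0,\dots,0)$. The form $a(c)$ is exact. So is $a(c)-a(\bar y)$, since it is a combination of the elements $c_i-\bar y_i=\mathrm d_jx_i$ with closed coefficients. Thus $a(\bar y)=\mathrm d_j\eta$, with $\eta$ of total degree less than $D$. For a cocycle $\zeta\in T[y_1,\dots,y_j]$, we have $a(\bar y)\zeta=\mathrm d_j(\eta\zeta)$ and $\eta\zeta\in T'[y_1,\dots,y_j]$. By \eqref{eq:qis}, $a(\bar y)$ annihilates $\mathcal H_j$. By the Nullstellensatz, a power of $y_j$ lies in the ideal generated by the given elements, and the claim follows.

Setting $y_j=0$ gives a long exact sequence containing
\[
\mathcal H_{j-1}^{\,i+\deg x_j}\longrightarrow\mathcal H_j^{\,i}\xrightarrow{\ y_j\ }\mathcal H_j^{\,i+\deg y_j}.
\]
If $\mathcal H_j$ is nonzero in some degree at least $i$, then by nilpotence so is the kernel of $y_j$. Hence $\mathcal H_{j-1}$ is nonzero in some degree at least $i+\deg x_j$. The constant $1$ is nonzero in $\mathcal H_\nu^0$. Descending from $j=\nu$, we find that $\mathcal H_0=H(T)$ is nonzero in some degree at least $\sum_j\deg x_j=k$. But $T$ vanishes in those degrees. \qed

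\subsection{Proof of Theorem \ref{thm:con}}
The idea is to use the polar factor of $U$ as the left factor, and to store $r(r+1)/2$ entries of the right factor in the Gram matrix of $U$. One more variable sets the scale.

\paragraph{The formulation.}
Fix a smooth convex $\beta:\R\to[0,\infty)$ that vanishes exactly on $(-\infty,1]$ and has $\beta(2)=1$. By convexity, $\beta'>0$ and $\beta(x)/x$ is increasing on $(1,\infty)$, and $\beta(x)\ge x-1$ for $x\ge2$.

The variables are $U\in\R^{m\times r}$, $y\in\R^{nr-r(r+1)/2}$ and $\log t\in\R$, so $N=d+k+1$. Identify $\mathrm{Sym}_r\oplus\R^{nr-r(r+1)/2}$ with $\R^{n\times r}$ by a linear isometry, and set
\[
W=(U^\top U-I,\ y)\in\R^{n\times r},\qquad s=\normf W^2,\qquad x=t(1-s),\qquad \alpha=\beta(x).
\]
If $s<1$, then $U$ has full rank, and we put $\varphi=\alpha\pol(U)W^\top$. If $x<1$, we put $\varphi=0$. These two open sets cover $\R^N$ and the definitions agree on their overlap, so $\varphi$ is smooth. Finally, let
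\[
g=(\alpha-1-s\alpha^2)^2+H(s,t),\qquad H(s,t)=\beta(3-x)+\beta(1/t)+\beta(ts/2).
\]
Suppose $\normf\varphi^2=s\alpha^2$ and $g$ are bounded. Then $\alpha$, $1/t$ and $ts$ are bounded, and $x$ is bounded above. Hence $s$ and $t=x+ts$ are bounded. This proves coercivity.

\paragraph{The region $x>1$.}
Put $Q=\pol(U)$ and $V=\alpha W$. The map to $(Q,V,\alpha)$ is a diffeomorphism from this region onto $\{Q^\top Q=I,\ \normf V<\alpha\}$. In these coordinates,
\[
F_X=f_X(Q,V)+(\alpha-1-\normf V^2)^2+H,\qquad f_X(Q,V):=\norm{\A(QV^\top-X)}^2 .
\]
Here $t>1$, so $\beta(1/t)=0$. Increase $\alpha$ with $(Q,V)$ fixed. Then $x$ increases, while $s=\normf V^2/\alpha^2$ and $ts=(x/\alpha^2)\normf V^2/(1-s)$ do not increase. Therefore $\partial_\alpha H\le0$.

If $\alpha\ge1+\normf V^2$, then $2\le x\le\alpha+1$ and $s\le(\alpha-1)/\alpha^2\le1/4$. This gives $ts=xs/(1-s)\le4/3$, so $H=0$. It follows that $\partial_\alpha F_X\neq 0$ off the hypersurface
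\[
\Sigma=\{\alpha=1+\normf V^2\},
\]
and that $g=0$ on $\Sigma$. Every pair $(Q,V)$ occurs on $\Sigma$, which verifies Definition \ref{def:form}(i).

Thus every critical point in this region lies on $\Sigma$, and is critical for $f_X$ restricted to $Q^\top Q=I$. The same holds for second-order critical points. For $U'$ of full rank,
\[
f_X(U',V')=f_X\big(\pol(U'),\,V'(U'^\top U')^{1/2}\big),
\]
so a second-order critical point of the restriction is also one of the unconstrained function $f_X$. When $\delta_{2r}<1/2$, every such point has $QV^\top=X$; this is the noiseless, unregularized case of \cite[Theorem 2]{mz}.

\paragraph{The region $x\le1$.}
Here $\alpha$ and $\varphi$ vanish together with all their derivatives, so the gradient and Hessian of $F_X$ are those of $H$. We have
\[
\partial_sH\ge t\beta'(3-x)>0,\qquad \partial_tH=(s-1)\beta'(3-x)-t^{-2}\beta'(1/t)+\tfrac s2\beta'(ts/2).
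\]
At a critical point the gradient of $s$ must therefore vanish, that is, $y=0$ and $U(U^\top U-I)=0$. The singular values of $U$ are then $0$ or $1$, and $s=r-\operatorname{rank}(U)$. If $s=0$, then $\partial_tH<0$. So $s\in\{1,\dots,r\}$.

Choose unit vectors with $U^\top\xi=0$ and $U\eta=0$. Replacing $U$ by $U+\epsilon\xi\eta^\top$ changes $s$ to $s-2\epsilon^2+\epsilon^4$, which gives curvature $-4\partial_sH<0$. For each $s\in\{1,\dots,r\}$, $\partial_tH$ is negative for small $t$ and positive for large $t$. These critical points therefore lie in a compact set that does not depend on $X$.

\paragraph{Uniformity.}
We have shown that every second-order critical point of $F_X$ lies in $Z_X$. Suppose that $X_i\to X\in\M$, and that $w_i\notin Z_{X_i}$ are critical points of $F_{X_i}$ with $\liminf\lambda_{\min}(\nabla^2F_{X_i}(w_i))\ge0$. Put $Y_i=\varphi(w_i)$.

If $w_i\in\Sigma$, stationarity under scaling of $V$ gives $\norm{\A(Y_i)}\le\norm{\A(X_i)}$. With coercivity and the previous paragraph, this shows that the $w_i$ are bounded. Pass to a convergent subsequence. Its limit is second-order critical, so it lies in $Z_X$. Hence, for large $i$, we have $w_i\in\Sigma$, $Y_i\in\M$, and $Y_i\to X$.

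The map $(Q,V)\mapsto QV^\top$ is a submersion onto $\M$ at such points, so $\A(Y_i-X_i)$ is orthogonal to $\A(T_{Y_i}\M)$. Since $\M$ is a manifold, $Y_i-X_i$ lies within $O(\normf{Y_i-X_i}^2)$ of $T_{Y_i}\M$. Therefore
\[
(1-\delta_{2r})\normf{Y_i-X_i}^2\le\norm{\A(Y_i-X_i)}^2=O(\normf{Y_i-X_i}^3).
\]
So $Y_i=X_i$ for large $i$, and $w_i\in Z_{X_i}$. This is a contradiction. \qed

\end{document}
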